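\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Existence, uniqueness and approximation of the analytic center for infinite-dimensional strictly passive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analytic center of the passivity linear matrix inequality (LMI) selects one storage function of a finite-order system. We determine when this object survives the passage to infinite order. Our systems are exactly controllable and observable, have finitely many ports, and have a bounded transfer function with uniformly positive Hermitian part. We define a center as a solution with injective LMI operator whose forward and backward Riccati residuals agree. In finite dimensions this is the maximizer of the determinant. There is at most one center. There is one if and only if the all-pass function linking the extremal spectral factors is square and the singular measure of its determinant is concentrated on countably many Beurling--Carleson sets.

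We then consider uniformly bounded and uniformly strictly passive rational approximations whose transfer functions and state spaces converge. If the determinant above is a Blaschke product, their centers converge weakly to the center. If no center exists, the LMI operator has a kernel at every limit point. For scalar diffusion models with decay rates $\lambda_k$, the centers of the modal truncations converge to the center if $\sum1/\lambda_k<\infty$, and to the maximal solution of the LMI otherwise.
\end{abstract}

\section{Introduction}

We consider passive linear systems whose state space may have infinite dimension, such as transmission lines, delay systems and diffusion processes. Their quadratic storage functions are the solutions of the Kalman--Yakubovich--Popov \emph{linear matrix inequality} (LMI). For a strictly passive system of finite order, the extremal solutions $X_-$ and $X_+$ satisfy a Riccati equation and lie on the boundary of the solution set. A distinguished interior point is the \emph{analytic center}, which maximizes the determinant of the LMI. It was studied in \cite{GNV} and proposed for robust port-Hamiltonian representations in \cite{BMV}. Bankmann, Mehrmann, Nesterov and Van Dooren \cite{BMNV} analyzed its equations and gave algorithms for it.

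Finite-order models often come from a discretization. One then wants to know whether the center describes the underlying system or only the discretization. The extremal solutions have well-known infinite-dimensional counterparts \cite{AKP,BGH}. The determinant has no meaning in the limit, and we know of no earlier infinite-dimensional treatment of the center.

We work with discrete-time systems
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
where $u_k,y_k\in\C^m$, the state lies in a Hilbert space $\X$, and the coefficients are bounded operators. With $z$ denoting the unit delay, the transfer function is
\[
\T(z)=D+zC(I-zA)^{-1}B,\qquad |z|<1 .
\]
A continuous-time transfer function $\T_c(s)$ is treated through the substitution $s=(1-z)/(1+z)$. In finite dimensions this preserves the solution set and the center \cite[Appendix B]{BMNV}, and in general we take it as the definition. Throughout, $\T$ is bounded with uniformly positive Hermitian part, and the realization is exactly controllable and observable.

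The answer depends only on the all-pass function $\Theta$ that carries the spectral factor of $X_-$ to that of $X_+$. Theorem~\ref{main} shows that the center is unique, and that it exists exactly when $\Theta$ is square and the singular measure of $\det\Theta$ lives on countably many Beurling--Carleson sets. Theorem~\ref{approx} treats rational approximations with uniform bounds and converging state spaces. Their centers converge weakly to the center when $\det\Theta$ is a Blaschke product, and they degenerate when there is no center. Both cases occur for diffusion models.

The closest earlier work is in function theory. For $m=1$, Lemma~\ref{loop} shows that a center makes $\Theta$ the inner factor of the derivative of another inner function. Prescribing this factor is a problem solved by Heins \cite{Hei} for finite Blaschke products (see also \cite{SW}) and by Kraus \cite{Kra} for infinite ones. Ivrii \cite{Ivr} solved it in general, answering a question of Dyakonov \cite{Dya}. Ivrii's theorem contains the Beurling--Carleson condition and suggested the form of Theorem~\ref{main}; his paper also studies limits of finite Blaschke products. The new contributions here are the identification with the center of the passivity LMI and the results for any number of ports. We do not use Ivrii's theorem, whose proof takes pointwise maxima of scalar metrics. Our existence proof is operator theoretic and uses a density theorem of Limani and Malman \cite{LM}. The uniqueness proof adapts a subharmonicity argument of Donaldson and Simpson \cite{Don,Sim}.

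Section~\ref{prelim} reduces the LMI to a normal form. Section~\ref{center} defines the center and proves uniqueness, and Section~\ref{exist} proves the existence criterion. Approximations and examples with explicit solutions follow in Section~\ref{secapprox}. Appendix~\ref{app} contains the derivative computations.

\section{Preliminaries}\label{prelim}

Hilbert spaces are complex and separable, $^*$ denotes the adjoint, and $\D$ is the open unit disk. We identify a bounded Hermitian operator $X$ with its form $X[x]=\ip{Xx}{x}$. For $X\succeq0$ we define the dual form
\[
X^\sharp[\xi]=\sup_x\bigl(2\Re\ip{\xi}{x}-X[x]\bigr)\in[0,\infty].
\]
It is finite exactly on the range of $X^{1/2}$, and it equals $X^{-1}[\xi]$ if $X$ is invertible.

A signal $u\in\ell^2(\mathbb Z,\C^m)$ is identified with $\sum u_kz^k$. The projections onto the times $k<0$ and $k\ge0$ are $\pi_-$ and $\pi_+$, and $\ell^2_-$ is the range of $\pi_-$. The unitary map $\sigma(u,c)=z^{-1}(u+c)$ from $\ell^2_-\oplus\C^m$ to $\ell^2_-$ appends the value $c$ to a past input.

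\subsection{Positive-realness and passivity}

We make two standing assumptions.
\begin{itemize}
\item[(A1)] $\T\in H^\infty$, and $\Phi:=\T+\T^*\succeq\delta I$ almost everywhere on the unit circle, for some $\delta>0$.
\item[(A2)] The reachability map $Ju=\sum_{k\ge1}A^{k-1}Bu_{-k}$ is bounded from $\ell^2_-$ onto $\X$, and $\bigcap_k\ker CA^k=\{0\}$.
\end{itemize}
Assumption (A2) does not restrict $\T$. One can take for $J$ the projection onto the orthogonal complement of the kernel of the Hankel operator $\pi_+\T|_{\ell^2_-}$. For rational $\T$ this is a minimal realization.

A \emph{solution} of the LMI is a bounded $X\succeq0$ such that
\[
W(X):=\begin{bmatrix}X-A^*XA&C^*-A^*XB\\ C-B^*XA&D+D^*-B^*XB\end{bmatrix}\succeq0 .
\]
The form of $W(X)$ is the dissipated energy $X[x]+2\Re\ip{Cx+Du}{u}-X[Ax+Bu]$. By (A1) there is a spectral factorization $\Phi=G^*G$ with $G,G^{-1}\in H^\infty$ and $G(0)\succ0$, see \cite[Chapter V]{SNF}.

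\subsection{A normal form}

The following reduction is standard. We include the proof because its construction is needed in Section~\ref{secapprox}.

\begin{lemma}\label{normal}
There are a solution $X_-$, a bounded change of input $v=\Lambda x+G(0)u$, and an equivalent Hilbert norm on $\X$ with the following properties. If we write $Ax+Bu=A_0x+B_0v$, then $A_0A_0^*+B_0B_0^*=I$, $A_0^{*k}\to0$ strongly, and
\[
W(X_-+Y)[x,u]=Y[x]+|v|^2-Y[A_0x+B_0v].
\]
Every solution $X_-+Y$ satisfies $0\preceq Y\preceq I$, and $X_+:=X_-+I$ is a solution.
\end{lemma}

\begin{proof}
By causality, $\Gamma=\pi_-G$ is boundedly invertible on $\ell^2_-$. For $u\in\ell^2_-$ we have $\pi_+Gu=\pi_+(G^*)^{-1}\pi_+\T u$, which is a bounded linear function of $Ju$. We can therefore define
\[
X_-[Ju]=\|\pi_+Gu\|^2,\qquad \Lambda Ju=(Gu)_0 .
\]
Then $\Gamma\sigma(u,c)=\sigma(\Gamma u,v)$ with $v=\Lambda Ju+G(0)c$, and
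\[
2\Re\ip{\T u}{u}=\|\Gamma u\|^2+X_-[Ju].
\]
Subtracting this identity from the same one for $\sigma(u,c)$ gives $W(X_-)[Ju,c]=|v|^2$. The formula for $W(X_-+Y)$ follows.

The reachability map of $(A_0,B_0)$ is $J_0=J\Gamma^{-1}$. We give $\X$ the quotient norm that makes $J_0$ a coisometry. Then $\sum_kA_0^kB_0B_0^*A_0^{*k}=I$. This gives both claims about $A_0$ and shows that $Y=I$ defines a solution.

Let $X_-+Y$ be any solution. Summing the dissipation inequality from rest gives $Y[J_0v]\le\|v\|^2$ for $v\in\ell^2_-$, so $Y\preceq I$. For $x=J_0v$, the input $u=G^{-1}v\in\ell^2(\mathbb Z,\C^m)$ produces the state $A_0^kx$ at time $k\ge0$. Since $Gu$ vanishes from time $0$ on,
\[
X_-[A_0^kx]\le\|G\|_\infty^2\sum_{j\ge k}|u_j|^2\to0 .
\]
Now $Y[x]\ge Y[A_0^kx]\ge-X_-[A_0^kx]$ yields $Y\succeq0$.
\end{proof}

We complete the coisometry $[A_0\ B_0]$ to a unitary operator $U$. \emph{Whenever we use the normal form, $A,B,C,D$ denote the blocks of $U$}, and we call $Y$ itself a solution. The \emph{all-pass function} of the system is
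\[
\Theta(z)=D+zC(I-zA)^{-1}B .
\]
It is unique up to a constant unitary left factor. Since $A^{*k}\to0$, its boundary values are coisometric \cite[Chapter VI]{SNF}. Hence it has size $r\times m$ with $0\le r\le m$. With $(x^+,y)=U(x,v)$ and $\tilde Y=I-Y$, the LMI has the two expressions
\begin{equation}\label{two}
W[x,v]=Y[x]+|v|^2-Y[x^+]=\tilde Y[x^+]+|y|^2-\tilde Y[x].
\end{equation}
In particular, $\Theta G$ is the factor that belongs to $X_+$. For rational $\T$ we have $r=m$, and $\det\Theta$ is the finite Blaschke product of the spectral zeros. In general, $r=m$ means that the entries of $\T$ have pseudocontinuations of bounded type \cite{DSS}; we will not need this description.

\subsection{Inner functions}\label{inner}

A \emph{Beurling--Carleson set} is a closed null subset of the circle whose complementary arcs satisfy $\sum|I_k|\log(1/|I_k|)<\infty$. We say that a scalar inner function is \emph{of Beurling--Carleson type} if its singular measure is concentrated on a countable union of such sets. This class contains the Blaschke products. It is closed under products, under taking divisors, and under $\theta(z)\mapsto\overline{\theta(\bar z)}$.

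Let $\K_\theta=H^2\ominus\theta H^2$, and let $\mathcal D$ be the Dirichlet space of all $g=\sum g_kz^k$ with $\sum(k+1)|g_k|^2<\infty$. We use three known facts.
\begin{itemize}
\item[(F1)] For inner $\theta$, the space $\K_\theta\cap\mathcal D$ is dense in $\K_\theta$ if and only if $\theta$ is of Beurling--Carleson type. This is \cite[Theorem 1.1]{LM} with $p=2$, which builds on \cite{DK,Kor,Rob}.
\item[(F2)] If $r=m$, then $A^k\to0$ strongly. The map $f\mapsto\sum_kA^{*k}C^*f_k$ is a coisometry from $H^2(\C^m)$ onto $\X$ with kernel $\Theta H^2(\C^m)$. For $\varphi\in H^\infty$ we have $\varphi(A^*)=0$ if and only if $\varphi H^2(\C^m)\subset\Theta H^2(\C^m)$. This holds for $\varphi=\det\Theta$. See \cite[Chapter VI]{SNF}.
\item[(F3)] If a completely nonunitary contraction $T$ is annihilated by a nonzero $H^\infty$ function, then $T^k\to0$ and $T^{*k}\to0$ strongly \cite[Section III.4]{SNF}.
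\end{itemize}
When $r=m$ we write $\theta=\det\Theta$.

\begin{lemma}\label{scaled}
Let $r=m$ and let $Y$ be an injective solution. There is a contraction $M_1=[A_1\ B_1]$ with $A_1Y^{1/2}=Y^{1/2}A$ and $B_1=Y^{1/2}B$. It satisfies $\theta(A_1^*)=0$, and $A_1^k$ and $A_1^{*k}$ tend to zero strongly.
\end{lemma}

\begin{proof}
The range of $Y^{1/2}$ is dense, and $W\succeq0$ says that $M_1$ is contractive there. By (F2), $A_1^k\to0$ on this range, hence everywhere. So $A_1$ is completely nonunitary and $Y^{1/2}\theta(A_1^*)=\theta(A^*)Y^{1/2}=0$. Now apply (F3).
\end{proof}

\section{The analytic center}\label{center}

\subsection{Definition and main theorem}

Let $X$ be a solution for the system \eqref{sys} and put $W=W(X)$. We introduce the \emph{forward and backward Riccati residuals}
\[
P[x]=\inf_uW[x,u],\qquad \tilde P[x]=\inf\{W[x',u]:Ax'+Bu=x\}.
\]
They give the least dissipation in a step that leaves $x$, and in a step that arrives at $x$. Both are bounded forms, and neither is affected by the transformations of Lemma~\ref{normal}. Passing to dual forms, we see that $P=\tilde P$ is equivalent to
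\begin{equation}\label{stat}
W^\sharp[(\xi,0)]=W^\sharp[(A^*\xi,B^*\xi)]\qquad\text{for all }\xi\in\X .
\end{equation}
Suppose that $\dim\X<\infty$ and $W\succ0$. Then the difference of the two sides is the derivative of $\log\det W(X)$ in the direction $\xi\xi^*$. So \eqref{stat} characterizes the usual analytic center, and we are led to the following definition.

\begin{definition}
A solution $X$ is an \emph{analytic center} if $W(X)$ is injective and $P=\tilde P$.
\end{definition}

\begin{remark}
A center still maximizes the determinant among those perturbations for which the quotient of determinants is naturally defined. Let $\Delta$ be a finite real combination of operators $\xi\xi^*$ for which \eqref{stat} is finite. Such $\xi$ form the range of $P^{1/2}$, which is dense. Then $W(X+\Delta)=W^{1/2}(I+\Omega)W^{1/2}$, where $\Omega$ has finite rank and trace zero. If $X+\Delta$ is a solution, it follows that $\det(I+\Omega)\le1$. Theorem~\ref{approx}(a) gives a second justification of the definition.
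\end{remark}

\begin{theorem}\label{main}
A system satisfying (A1) and (A2) has at most one analytic center. It has one if and only if $\Theta$ is square and $\det\Theta$ is of Beurling--Carleson type.
\end{theorem}

The proof occupies this section and the next, and uses the normal form. Put $R=I-B^*YB$ and $\tilde R=I-C\tilde YC^*$. When these matrices are positive definite, completing squares in \eqref{two} gives
\begin{equation}\label{squares}
W[x,v]=P[x]+|e|^2=\tilde P[x^+]+|\tilde e|^2,
\end{equation}
where
\[
e=R^{1/2}v-R^{-1/2}B^*YAx,\qquad \tilde e=\tilde R^{1/2}y-\tilde R^{-1/2}C\tilde YA^*x^+ .
\]
Moreover $P=Y-\cR(Y)$ and $\tilde P=\tilde Y-\tilde\cR(\tilde Y)$, with the Riccati maps
\begin{equation}\label{ric}
\cR(Y)=A^*(Y+YBR^{-1}B^*Y)A,\qquad
\tilde\cR(\tilde Y)=A(\tilde Y+\tilde YC^*\tilde R^{-1}C\tilde Y)A^* .
\end{equation}

\begin{lemma}\label{inj}
Let $0\preceq Y\preceq I$.
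\begin{itemize}
\item[(a)] If $W\succeq0$ is injective, then $Y$ and $\tilde Y$ are injective.
\item[(b)] If $Y$ and $\tilde Y$ are injective, then $R\succ0$ and $\tilde R\succ0$. If in addition $r=m$, $W\succeq0$ and $P=\tilde P$, then $Y$ is a center.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $Yx=0$, then $W[x,0]\le0$ by \eqref{two}, so $x=0$. If $\tilde Yx=0$, use the vector $U^*(x,0)$ in the same way.

(b) We have $R=(I-B^*B)+B^*\tilde YB$. So $Rc=0$ implies $|c|=|Bc|$ and $Bc=0$. Thus $R\succ0$, and likewise $\tilde R\succ0$.

For the last claim it suffices, by \eqref{squares}, to show that $P$ is injective. Let $P[x_0]=0$. Since $\tilde P[x_0]=0$, some step $(x_{-1},v_{-1})$ arrives at $x_0$ without dissipation. Then $P[x_{-1}]=0$, and we can continue backward indefinitely. This gives
\[
Y[x_0]=Y[x_{-k}]+\sum_{j=1}^k|v_{-j}|^2,\qquad
Y^{1/2}x_0=A_1^kY^{1/2}x_{-k}+Y^{1/2}\sum_{j=1}^kA^{j-1}Bv_{-j}.
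\]
The vectors $Y^{1/2}x_{-k}$ are bounded. By Lemma~\ref{scaled}, $A_1^kY^{1/2}x_{-k}$ therefore tends to zero weakly. Hence $x_0=J_0v$ and $\|x_0\|^2\le\|v\|^2\le Y[x_0]$. As $\tilde Y$ is injective, $x_0=0$.
\end{proof}

\subsection{The closed loop at the center}

For $z\in\D$ let $x(z)=(I-zA)^{-1}B$ and $\tilde x(z)=(I-\bar zA^*)^{-1}C^*$, and put
\[
a(z)=\begin{bmatrix}zx(z)\\ I\end{bmatrix}=U^*\begin{bmatrix}x(z)\\ \Theta(z)\end{bmatrix},\qquad
b(z)=\begin{bmatrix}\tilde x(z)\\ \Theta(z)^*\end{bmatrix}=U^*\begin{bmatrix}\bar z\tilde x(z)\\ I\end{bmatrix}.
\]
For any solution $Y$, formula \eqref{two} gives $b(z)^*Wa(z)=\Theta(z)$ and
\begin{align*}
h(z,w)&:=a(w)^*Wa(z)=I-(1-z\bar w)\,x(w)^*Yx(z),\\
\tilde h(z)&:=b(z)^*Wb(z)=I-(1-|z|^2)\,\tilde x(z)^*\tilde Y\tilde x(z).
\end{align*}
We write $h(z)=h(z,z)$. The choice $Y=I$ gives $h(z,w)=\Theta(w)^*\Theta(z)$, and $\tilde Y=I$ gives $\tilde h=\Theta\Theta^*$. Hence
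\begin{equation}\label{bounds}
\Theta^*\Theta\preceq h\preceq I,\qquad \Theta\Theta^*\preceq\tilde h\preceq I\qquad\text{in }\D .
\end{equation}
The ranges of the $x(z)$ span a dense subspace of $\X$, and those of the $a(z)$ span a dense subspace of $\X\oplus\C^m$. Since $h(z,w)$ is analytic in $z$ and $\bar w$, its diagonal $h(z)$ determines $Y$.

\begin{lemma}\label{loop}
Let $Y$ be a center. There are contractive analytic functions $E,F,\tilde E$ on $\D$, of sizes $m\times m$, $r\times m$ and $r\times r$, such that $F(0)=0$, the functions $\det E$ and $\det\tilde E$ are outer, and
\begin{align}
(1-z\bar w)\,h(z,w)&=E(w)^*\bigl(I-F(w)^*F(z)\bigr)E(z),\label{k1}\\
(1-|z|^2)\,\tilde h&=\tilde E(I-FF^*)\tilde E^*,\qquad \Theta=\tilde EF'E .\label{k2}
\end{align}
Conversely, let $r=m$ and let $Y$ be a solution with $Y$ and $\tilde Y$ injective. If \eqref{k1} holds with analytic $m\times m$ functions $E,F$ and $F(0)=0$, then $Y$ is a center.
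\end{lemma}

\begin{proof}
Let $\X_P$ be the completion of $\X$ in the norm $P[x]^{1/2}$. By \eqref{squares} and $P=\tilde P$, the bijection $(x,e)\mapsto(x^+,\tilde e)$ extends to a unitary operator
\[
\begin{bmatrix}\hat A&\hat B\\ \hat C&\hat D\end{bmatrix}:\X_P\oplus\C^m\to\X_P\oplus\C^r .
\]
In other words, the closed loop from $e$ to $\tilde e$ is lossless. Let $F_0(z)=\hat D+z\hat C(I-z\hat A)^{-1}\hat B$ and $F=zF_0$.

Let $E(z)c$ be the value of $e$ at $a(z)c$, and let $\tilde E(z)^*c$ be the value of $\tilde e$ at $b(z)c$. Then $E$ and $\tilde E$ are analytic, and they are contractive by \eqref{squares} and \eqref{bounds}. At $a(z)$ and $b(z)$, respectively, the closed loop equations give
\begin{align*}
x(z)&=(I-z\hat A)^{-1}\hat BE(z), & \tilde e&=F_0(z)E(z),\\
\tilde x(z)&=(I-\bar z\hat A^*)^{-1}\hat C^*\tilde E(z)^*, & e&=F_0(z)^*\tilde E(z)^* .
\end{align*}
With $p=x(w)^*Px(z)$, the two expressions in \eqref{squares} become
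\[
h(z,w)=z\bar w\,p+E(w)^*E(z)=p+E(w)^*F_0(w)^*F_0(z)E(z).
\]
Eliminating $p$ gives \eqref{k1}, and the formula for $\tilde h$ is obtained in the same way. Furthermore,
\[
\Theta=b^*Wa=\tilde E\bigl(z\hat C(I-z\hat A)^{-2}\hat B+F_0\bigr)E=\tilde EF'E .
\]

Next let $f\in\X\oplus\C^m$ have closed loop coordinates $(x,e)$. Then $f^*Wa(z)=k(z)E(z)$, where the Taylor coefficients of the row $k$ are the adjoints of $e$ and of the vectors $\hat B^*\hat A^{*j}x$. These are square summable. The map $g\mapsto g^*a(\cdot)$ into row-valued $H^2$ is isometric, and its range contains the constants. Since $W$ has dense range, the constant rows lie in the closure of $H^2E$. Thus the transpose of $E$ is outer, and so is $\det E$ \cite[Section V.6]{SNF}. The same argument, with the contractive map $g\mapsto b(\cdot)^*g$, applies to $\tilde E$.

For the converse, write $F=zF_0$. The value of $e$ at $a(z)$ is $R^{-1/2}h(z,0)$. By \eqref{k1} we have $h(z,0)=E(0)^*E(z)$ and $R=E(0)^*E(0)$. So again $h(z,w)=z\bar w\,p+E(w)^*E(z)$, and comparison with \eqref{k1} gives
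\[
h(z,w)-p=E(w)^*F_0(w)^*F_0(z)E(z).
\]
By density, the form $W[x,v]-P[x^+]$ is nonnegative of rank at most $m$. It is definite on the $m$-dimensional subspace $\{x^+=0\}$, because $\tilde R\succ0$. It therefore vanishes at some point of every translate of this subspace, which means $\tilde P=P$. Now apply Lemma~\ref{inj}(b).
\end{proof}

\subsection{Uniqueness}

Let $r=m$. We call $(E,F,\tilde E)$ a \emph{lossless triple} for $\Theta$ if these are contractive analytic $m\times m$ functions on $\D$ with the following properties: $F(0)=0$, both $E$ and $\tilde E$ are invertible at every point, $\Theta=\tilde EF'E$, and the functions $h,\tilde h$ defined by \eqref{k1} and \eqref{k2} satisfy \eqref{bounds}.

\begin{lemma}\label{compare}
Two lossless triples for $\Theta$ have the same function $h$ if $\theta$ is a Blaschke product, or if all four functions $\det E_i$ and $\det\tilde E_i$ are outer.
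\end{lemma}

\begin{proof}
Put $\psi=\tr(h_1^{-1}h_2)+\tr(\tilde h_1\tilde h_2^{-1})$. We show in Appendix~\ref{app} that $\log\psi$ is subharmonic. Hence so is $\chi=\log^+(\psi/2m)$.

By the Schwarz lemma $\|F_i(z)\|\le|z|$, so $h_i\succeq E_i^*E_i$ and $\tilde h_i\succeq\tilde E_i\tilde E_i^*$. The smallest singular value of a square contraction is at least the modulus of its determinant. Together with \eqref{bounds}, this gives
\[
0\le\chi\le-2\log|\theta|,\qquad \chi\le-2\log|\det E_1\det\tilde E_2| .
\]
If $\theta$ is a Blaschke product, the means of the first bound over $|z|=t$ tend to zero as $t\to1$. In the other case, the first bound tends to zero along almost every radius. The second is then the Poisson integral of an integrable function, so it is uniformly integrable on these circles. In both cases the means of $\chi$ tend to zero. Thus $\chi=0$ and $\psi\le2m$.

We exchange the indices and add the two inequalities. This gives $\sum(\mu+1/\mu)\le4m$, summed over the $2m$ eigenvalues of $h_1^{-1}h_2$ and $\tilde h_1\tilde h_2^{-1}$. These eigenvalues are positive, so they all equal $1$, and $h_1=h_2$.
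\end{proof}

\begin{lemma}\label{rank}
Let $E$ be analytic, $m\times m$ and invertible throughout $\D$. Let $F$ be contractive and analytic with $m$ columns and $F(0)=0$. If $E^*(I-F^*F)E\preceq(1-|z|^2)I$, then $F'$ has rank $m$ at some point.
\end{lemma}

\begin{proof}
By Appendix~\ref{app},
\[
\partial\bar\partial\log\det(I-F^*F)=-\bigl\|(I-FF^*)^{-1/2}F'(I-F^*F)^{-1/2}\bigr\|_{\rm F}^2 ,
\]
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. By the matrix Schwarz--Pick inequality, the matrix on the right has spectral norm at most $(1-|z|^2)^{-1}$. If its rank is always less than $m$, then
\[
\log\det\bigl(E^*(I-F^*F)E\bigr)-(m-1)\log(1-|z|^2)
\]
is finite and subharmonic. It is also at most $\log(1-|z|^2)$, which contradicts the maximum principle.
\end{proof}

Lemmas~\ref{loop} and \ref{rank} show that a center can exist only if $r=m$. Lemma~\ref{compare} then shows that any two centers coincide.

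\section{Existence of the analytic center}\label{exist}

In this section $r=m$.

\subsection{Construction of the center}

We first solve the center equation for a damped system, with bounds that do not depend on the damping. The iteration in the proof is of the kind used in operator scaling \cite{Gur}.

\begin{lemma}\label{damped}
Let $\|T\|<1$, $\cL(S)=S-TST^*$ and $\cL_*(N)=N-T^*NT$. There is an operator $S$ such that $Q=\cL(S)$ is positive and boundedly invertible, and
\begin{equation}\label{fix}
\cL_*(Q^{-1})=2(I+S)^{-1},\qquad \bigl(2\cL_*^{-1}(I)\bigr)^{-1}\preceq S\preceq2\cL^{-1}(I).
\end{equation}
\end{lemma}

\begin{proof}
The maps $\cL^{-1}(Q)=\sum T^kQT^{*k}$ and $\cL_*^{-1}(N)=\sum T^{*k}NT^k$ preserve order. Define
\[
S_0=0,\qquad N_k=2\cL_*^{-1}\bigl((I+S_k)^{-1}\bigr),\qquad S_{k+1}=\cL^{-1}(N_k^{-1}).
\]
The step from $S_k$ to $S_{k+1}$ preserves order, so the sequence increases. The lower bound in \eqref{fix} holds from $S_1\succeq N_0^{-1}$ on.

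For the upper bound let $S=S_{k+1}$, $Q=N_k^{-1}$ and $V=S^{-1/2}TS^{1/2}$. Then $Q=S^{1/2}(I-VV^*)S^{1/2}$, so $\|V\|<1$. Hence
\[
Q':=\cL_*(S^{-1})=S^{-1/2}(I-V^*V)S^{-1/2}
\]
is positive and boundedly invertible. With $\Omega=(I-VV^*)^{-1}-(I-V^*V)^{-1}$ we find
\[
\cL_*(Q^{-1})=S^{-1/2}(I+\Omega)S^{-1/2},\qquad \cL(Q'^{-1})=S^{1/2}(I-\Omega)S^{1/2}.
\]
Since $\cL_*(Q^{-1})=2(I+S_k)^{-1}\succeq2(I+S)^{-1}$, it follows that
\[
\cL(Q'^{-1})=2S-S\cL_*(Q^{-1})S\preceq2S(I+S)^{-1}\preceq2I .
\]
Thus $S\preceq Q'^{-1}\preceq2\cL^{-1}(I)$. So $S_k$ converges strongly. All inverses in the iteration are uniformly bounded, and the limit satisfies \eqref{fix}.
\end{proof}

Now suppose that $\theta$ is of Beurling--Carleson type. We claim that the sets
\begin{equation}\label{dense}
\Bigl\{\xi:\sum_k\|A^{*k}\xi\|^2<\infty\Bigr\},\qquad \Bigl\{\xi:\sum_k\|A^k\xi\|^2<\infty\Bigr\}
\end{equation}
are dense in $\X$. The map $g\mapsto\varphi=\theta\bar z\bar g$ is an antilinear isometry of $\K_\theta$ onto itself. Let $\xi$ be the image of $\varphi c$, with $c\in\C^m$, under the coisometry in (F2). Then
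\[
\|A^{*k}\xi\|^2\le|c|^2\operatorname{dist}(z^k\varphi,\theta H^2)^2=|c|^2\sum_{j\ge k}|g_j|^2 .
\]
This is summable in $k$ when $g\in\mathcal D$. By (F1) and (F2), these vectors $\xi$ span a dense subspace. Replacing $U$ by $U^*$ gives the claim for the second set.

For $0<t<1$ let $S=S_t$ be given by Lemma~\ref{damped} with $T=tA$. Put $Z=I+S$ and $Y_t=Z^{-1}$. The bounds in \eqref{fix} give $Y_t^{-1}\preceq3\cL^{-1}(I)$ and $(I-Y_t)^{-1}\preceq3\cL_*^{-1}(I)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
|\ip{x}{\xi}|^2\le3\,Y_t[x]\sum_k\|A^{*k}\xi\|^2,\qquad
|\ip{x}{\xi}|^2\le3\,(I-Y_t)[x]\sum_k\|A^k\xi\|^2 .
\end{equation}
Choose a sequence $t\to1$ along which $Y_t$ converges weakly to some $Y$. The inequalities \eqref{cs} pass to the limit. Since the sets \eqref{dense} are dense, $Y$ and $\tilde Y$ are injective. Hence $R,\tilde R\succ0$.

It remains to pass to the limit in the equation. The Woodbury formula gives
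\begin{align*}
Y_t-T^*(S+TT^*)^{-1}T&=(Z+ZT^*Q^{-1}TZ)^{-1},\\
(I+TST^*)^{-1}-Y_t&=(ZQ^{-1}Z-Z)^{-1}.
\end{align*}
The right-hand sides are positive, and they are equal by \eqref{fix}. For every positive invertible $S'$ and $Y'=(I+S')^{-1}$, the unitarity of $U$ turns \eqref{ric} into
\[
\cR(Y')=A^*(S'+AA^*)^{-1}A,\qquad \tilde\cR(I-Y')=I-(I+AS'A^*)^{-1}.
\]
With $Y_t^\pm=(I+t^{\pm2}S_t)^{-1}$ we therefore have
\[
Y_t-\cR(Y_t^-)=I-Y_t-\tilde\cR(I-Y_t^+)\succeq0 .
\]
The spectral theorem gives $\|Y_t^\pm-Y_t\|\le1-t^2$, so $Y_t^\pm\to Y$ weakly. Because $m$ is finite, each matrix coefficient of \eqref{ric} is a rational function of finitely many matrix coefficients of the argument. Both Riccati maps are thus weakly continuous at the limit, where $R,\tilde R\succ0$. We obtain $Y-\cR(Y)=\tilde Y-\tilde\cR(\tilde Y)\succeq0$. Hence $W\succeq0$ and $P=\tilde P$, and $Y$ is a center by Lemma~\ref{inj}(b).

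\subsection{Necessity of the Beurling--Carleson condition}

Let $Y$ be a center, and let $M_1=[A_1\ B_1]$ be as in Lemma~\ref{scaled}. Put $W_1=I-M_1^*M_1$ and $Q=I-M_1M_1^*$. The operator $\Sigma=\operatorname{diag}(Y^{1/2},I)$ has dense range and $W=\Sigma W_1\Sigma$, so $W^\sharp[\Sigma f]=W_1^\sharp[f]$. Taking $\xi=Y^{1/2}\eta$ in \eqref{stat} gives
\[
W_1^\sharp[(\eta,0)]=W_1^\sharp[M_1^*\eta].
\]
We use two identities in $[0,\infty]$:
\[
W_1^\sharp[f]=\|f\|^2+Q^\sharp[M_1f],\qquad Q^\sharp[\eta-Q\eta]=Q^\sharp[\eta]-2\|\eta\|^2+Q[\eta].
\]
For the first, write $\|M_1g\|^2=\sup_w(2\Re\ip{w}{M_1g}-\|w\|^2)$ and exchange the suprema. For the second, translate the variable in the supremum by $\eta$. Inserting both, we arrive at
\[
Q^\sharp[\eta]=Q^\sharp[A_1\eta]+2\|\eta\|^2 .
\]
Consequently $\sum_k\|A_1^k\eta\|^2<\infty$ for every $\eta$ in the range of $Q$.

Fix such an $\eta$ and let $D_1=(I-A_1^*A_1)^{1/2}$. Since $A_1^k\to0$,
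\[
\sum_k(k+1)\|D_1A_1^k\eta\|^2=\sum_k\|A_1^k\eta\|^2<\infty .
\]
So for each $w\in\X$ the function $g(z)=\ip{D_1(I-zA_1)^{-1}\eta}{w}$ lies in $\mathcal D$. Abel summation gives
\begin{equation}\label{pair}
\ip{g}{z^j\varphi}_{H^2}=\ip{D_1A_1^j\,\varphi(A_1^*)^*\eta}{w}\qquad(\varphi\in H^\infty,\ j\ge0).
\end{equation}
The choice $\varphi=\theta$ shows that $g\in\K_\theta$.

The closure of $\K_\theta\cap\mathcal D$ is invariant under the backward shift. By Beurling's theorem it equals $\K_{\theta_1}$ for an inner function $\theta_1$, and by (F1) this function is of Beurling--Carleson type. As $g\in\K_{\theta_1}$, the expression \eqref{pair} vanishes for $\varphi=\theta_1$ and all $j$ and $w$. Since $A_1^k\to0$, this forces $\theta_1(A_1^*)^*\eta=0$. We have proved that $Q\,\theta_1(A_1^*)=0$.

Let $w$ be in the range of $\theta_1(A_1^*)$. Then $QA_1^{*k}w=0$ for all $k$, so that
\[
\|A_1^{*k}w\|^2-\|A_1^{*(k+1)}w\|^2=|B_1^*A_1^{*k}w|^2=|B^*A^{*k}Y^{1/2}w|^2 .
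\]
Summing over $k$ gives $\|w\|^2=Y[w]$. Since $\tilde Y$ is injective, $w=0$. Thus $\theta_1(A_1^*)=0$, and $\theta_1(A^*)$ vanishes on the dense range of $Y^{1/2}$.

By (F2), $\theta_1I=\Theta\Psi$ for some bounded analytic $\Psi$. So $\theta$ divides $\theta_1^m$ and is of Beurling--Carleson type. This completes the proof of Theorem~\ref{main}.\qed

\section{Approximation by finite-order models}\label{secapprox}

\subsection{Limits of analytic centers}

Let $\T_n$ be rational transfer functions with minimal realizations, reachability maps $J_n$ and analytic centers $X_n$. We call the sequence an \emph{admissible approximation} of $\T$ if
\begin{itemize}
\item the $\T_n$ satisfy (A1) with a common $\delta$ and a common $H^\infty$ bound,
\item $\T_n\to\T$ almost everywhere on the circle, and
\item the orthogonal projections onto $\ker J_n$ converge strongly to the one onto $\ker J$.
\end{itemize}
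The last condition says that the state spaces converge. We compare storage functions as functions of the past input. Thus $X_n\to X$ means that $X_n[J_nu]\to X[Ju]$ for every $u\in\ell^2_-$.

\begin{theorem}\label{approx}
Assume (A1) and (A2), and let $(\T_n)$ be an admissible approximation.
\begin{itemize}
\item[(a)] Every subsequence of $(X_n)$ has a further subsequence that converges to a solution $X$. If $W(X)$ is injective, then $X$ is the analytic center.
\item[(b)] If $\Theta$ is square and $\det\Theta$ is a Blaschke product, then $X_n$ converges to the analytic center.
\item[(c)] If $\Theta$ is not square, then the lower right $m\times m$ block of $W(X)$ is singular at every limit point $X$. If also $m=1$, then $X_n\to X_+$.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that the normal forms converge. The Toeplitz operators with symbols $\Phi_n$ converge strongly and are uniformly positive, so their inverses converge strongly. These inverses map a constant $c$ to $G_n^{-1}G_n(0)^{-1}c$. Evaluation at $0$ gives $G_n(0)\to G(0)$, and so $G_n^{-1}\to G^{-1}$ in $H^2$. The functions $G_n^{\pm1}$ are uniformly bounded. It follows that the minimal solutions converge, and that $\Gamma_n^{\pm1}$ and their adjoints converge strongly.

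Every vector of $\ker J_0=\Gamma\ker J$ is then a limit of vectors in $\ker J_{0,n}$. The same holds for the orthogonal complement $(\Gamma^*)^{-1}(\ker J)^\perp$. Hence the projections $\Pi_n=J_{0,n}^*J_{0,n}$ converge strongly to $\Pi=J_0^*J_0$.

The centers satisfy $0\preceq J_{0,n}^*Y_nJ_{0,n}\preceq\Pi_n$. Any subsequence thus has a further subsequence with a weak limit $J_0^*YJ_0$, where $0\preceq Y\preceq I$. The inequality $Y_n[J_{0,n}\sigma(v,c)]\le Y_n[J_{0,n}v]+|c|^2$ passes to the limit. So $X=X_-+Y$ is a solution and $X_n\to X$ along this subsequence.

The vector $x(z)c$ is the image under $J_0$ of the fixed input $v_{-k}=z^{k-1}c$. Therefore
\[
h_n(z,w)\to h(z,w),\qquad \Theta_n(w)^*\Theta_n(z)\to\Theta(w)^*\Theta(z).
\]
By Montel's theorem we may assume that the triples $(E_n,F_n,\tilde E_n)$ of Lemma~\ref{loop} converge locally uniformly to some $(E,F,\tilde E)$. Then \eqref{k1} holds for $Y$. Moreover $\Theta_n\to\tilde EF'E=V\Theta$ with a constant isometry $V:\C^r\to\C^m$.

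(c) For finite $n$ all functions are rational, $F_n$ is inner, and $h_n=I$ on the circle. Taking radial limits in \eqref{k1} gives $zE_n^*F_n^*F_n'E_n=I$ there, so $|\det F_n'|\,|\det E_n|^2=1$. Since $|\det\Theta_n|=1$, we get $|\det\tilde E_n|=|\det E_n|$ on the circle. Both functions are outer, so this also holds in $\D$, and it persists in the limit.

Let $r<m$ and suppose that $\det E\not\equiv0$. By Hurwitz's theorem, $E$ and $\tilde E$ are invertible everywhere. Then $F'$ has rank at most $r$, contrary to Lemma~\ref{rank}. So $\det E\equiv0$, and $R=E(0)^*E(0)$ is singular. The block in question is $G(0)RG(0)$. If $m=1$, then $r=0$ and $E=0$. Hence $h=0=\Theta^*\Theta$, which means $Y=I$.

(a) If $W(X)$ is injective, then $r=m$ by (c). Lemma~\ref{inj}(a) and the converse part of Lemma~\ref{loop} show that $Y$ is a center.

(b) Here $V$ is unitary, and we absorb it into $\tilde E$. Since $\theta\not\equiv0$, Hurwitz's theorem shows that $E$ and $\tilde E$ are invertible everywhere. The bounds \eqref{bounds} pass to the limit, so $(E,F,\tilde E)$ is a lossless triple. The center exists by Theorem~\ref{main}, and by Lemma~\ref{compare} it has the same function $h$ as $Y$. Thus every limit point is the center.
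\end{proof}

\subsection{Examples with analytic solution}

We take $m=1$. If $r=0$, then $J_0$ is isometric and $\ker J=\{0\}$. If $r=1$, then $G\ker J=\ker J_0=\bar\Theta\,\ell^2_-$. By Beurling's theorem we can also write $\ker J=\bar q\,\ell^2_-$ with $q$ inner. Since $\bar G\,\ell^2_-=\ell^2_-$, we obtain, up to a unimodular constant,
\begin{equation}\label{scalar}
\Theta=q\bar G/G=q\Phi/G^2 .
\end{equation}
In continuous time we identify $\ell^2_-$ with $L^2(0,\infty)$, where $t$ is the time elapsed since the input was applied. The sequence $(z^{k-1})_{k\ge1}$ corresponds to $(1+s)e^{-st}/\sqrt2$.

\begin{example}[Diffusion]
Let
\[
\T_c(s)=d+\sum_{k\ge1}\frac{c_k}{s+\lambda_k},
\]
where $d,c_k>0$, $0<\lambda_1<\lambda_2<\cdots\to\infty$ and $\sum c_k/\lambda_k<\infty$. The Hankel operator is a positive combination of the projections onto the functions $e^{-\lambda_kt}$. So $(\ker J)^\perp$ is their closed span, and the modal truncations form an admissible approximation.

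If $\sum1/\lambda_k=\infty$, the span is all of $L^2(0,\infty)$ by M\"untz's theorem. Then $r=0$, there is no center, and $X_n\to X_+$. By \eqref{two}, $W(X_+)=0$, so the limit counts all supplied energy as stored.

If $\sum1/\lambda_k<\infty$, then $q(s)=\prod(\lambda_k-s)/(\lambda_k+s)$. By \eqref{scalar}, $\Theta$ is the inner factor of $q(s)(\T_c(s)+\T_c(-s))$. This function is analytic and nonzero along the imaginary axis, so its only possible singular factor is $e^{-\alpha s}$. On the ray $\arg s=\pi/4$, dominated convergence gives $\T_c(s)+\T_c(-s)\to2d$ and $\log|q(s)|=o(|s|)$. Hence $\alpha=0$ and $\Theta$ is a Blaschke product. The center exists and is the limit of the $X_n$.

Decay rates $\lambda_k\sim k^2$, as for a rod, thus give convergence to the center. Rates $\lambda_k=O(k)$, as for a planar body with simple spectrum whose modes are all coupled to the port, give convergence to $X_+$.
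\end{example}

\begin{example}[Transmission line]
Let $\vartheta$ be a nonconstant inner function, $0<\varepsilon<1$, and $\T=(1+\varepsilon\vartheta)/(1-\varepsilon\vartheta)$. Then $G$ is a constant multiple of $1/(1-\varepsilon\vartheta)$, and $\T$ is an affine function of $G$. Hence $G\ker J$ consists of those $v\in\ell^2_-$ with $G^{-1}v\in\ell^2_-$. This space is $\bar\vartheta\ell^2_-$, so $\Theta=\vartheta$.

For $\vartheta=e^{-s\tau}$ we obtain the impedance of a lossless line with round trip time $\tau$, terminated by a resistor. The state is the wave $v\in L^2(0,\tau)$, and the center is
\[
Y[v]=\int_0^\tau\Bigl(1-\frac t\tau\Bigr)|v(t)|^2\,dt .
\]
Indeed, if $s'$ corresponds to $w$, then $h(z,w)=\tau^{-1}\int_0^\tau e^{-(s+\bar s')t}dt$. This kernel is positive, so $W\succeq0$. With $\beta=e^{-\tau}$ it satisfies \eqref{k1} for
\[
F=\frac{\vartheta-\beta}{1-\beta\vartheta},\qquad E=\frac{(1+z)(1-\beta\vartheta)}{\sqrt{2\tau(1-\beta^2)}} .
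\]
Since $Y$ and $\tilde Y$ are injective, Lemma~\ref{loop} applies. The center spreads the dissipation uniformly along the line.
\end{example}

\begin{example}[A square all-pass function without a center]
In the same family, let $\vartheta$ be a singular inner function whose measure is nonzero and vanishes on all Beurling--Carleson sets; see \cite{Rob}. By Theorem~\ref{main}, $\T$ has no center.

Now add a series resistance $d>0$. The spectral factor becomes a multiple of $(1-\alpha\vartheta)/(1-\varepsilon\vartheta)$, where $0<\alpha<\varepsilon$ and
\[
\alpha+\frac1\alpha=\varepsilon+\frac1\varepsilon+\frac{1-\varepsilon^2}{d\varepsilon}.
\]
By \eqref{scalar}, the new all-pass function is $(\vartheta-\alpha)/(1-\alpha\vartheta)$. Frostman's theorem \cite[Section II.6]{Gar} shows that this is a Blaschke product for all $\alpha$ outside a set of capacity zero. So $\T+d$ has a center for almost every $d>0$.
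\end{example}

\section{Concluding remarks}

For strictly passive systems with finitely many ports, under (A1) and (A2), we have characterized the existence of the analytic center and proved its uniqueness. We have also shown that admissible approximations recover it in the Blaschke case and degenerate when it does not exist.

The convergence is weak and comes without a rate. When $\det\Theta$ has a nontrivial singular factor of Beurling--Carleson type, Theorem~\ref{approx}(a) identifies every nondegenerate limit, but we have not determined which approximations have one. Finally, $W$ is injective at the center but need not be boundedly invertible, so our results do not assert a positive passivity radius.

\appendix
\section{Derivatives of the comparison function}\label{app}

Let $\partial$ and $\bar\partial$ be the Wirtinger derivatives. For a smooth positive definite matrix function $H$ put
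\[
\kappa(H)=H\,\bar\partial(H^{-1}\partial H)=\partial\bar\partial H-\bar\partial H\,H^{-1}\partial H .
\]
Then $\partial\bar\partial\log\det H=\tr(H^{-1}\kappa(H))$, and $\kappa(g^*Hg)=g^*\kappa(H)g$ for analytic invertible $g$. If $F$ is analytic with $\|F(z)\|<1$, direct differentiation gives
\begin{align*}
\kappa(I-F^*F)&=-F'^*(I-FF^*)^{-1}F',\\
\kappa\bigl((I-FF^*)^{-1}\bigr)&=(I-FF^*)^{-1}F'(I-F^*F)^{-1}F'^*(I-FF^*)^{-1}.
\end{align*}
The first line yields the formula used in Lemma~\ref{rank}.

For a lossless triple let $H=(1-|z|^2)h$ and $K=((1-|z|^2)\tilde h)^{-1}$. By \eqref{k1} and \eqref{k2}, the two formulas become
\begin{equation}\label{curv}
\kappa(H)=-\Theta^*K\Theta,\qquad \kappa(K)=K\Theta H^{-1}\Theta^*K .
\end{equation}
Given two triples, put $\mathbf H_i=\operatorname{diag}(H_i,K_i)$. The function in Lemma~\ref{compare} is $\psi=\tr(\mathbf H_1^{-1}\mathbf H_2)$. Neither $\psi$ nor \eqref{curv} changes under the substitution
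\[
H_i\to g^*H_ig,\qquad K_i\to\tilde g^*K_i\tilde g,\qquad \Theta\to\tilde g^{-1}\Theta g,
\]
where $g$ and $\tilde g$ are analytic and locally invertible. By choosing their values and first derivatives at a given point, we can arrange that $\mathbf H_1=I$ and $\partial\mathbf H_1=0$ there. At that point $\psi=\tr\mathbf H_2$, $\partial\psi=\tr\partial\mathbf H_2$, and by \eqref{curv},
\begin{align*}
\partial\bar\partial\psi&=\tr(\bar\partial\mathbf H_2\,\mathbf H_2^{-1}\partial\mathbf H_2)+\tr\kappa(\mathbf H_2)-\tr(\kappa(\mathbf H_1)\mathbf H_2)\\
&=\|\mathbf H_2^{-1/2}\partial\mathbf H_2\|_{\rm F}^2+\|\Theta H_2^{1/2}-K_2\Theta H_2^{-1/2}\|_{\rm F}^2 .
\end{align*}
The Cauchy--Schwarz inequality gives $|\partial\psi|^2\le\psi\,\|\mathbf H_2^{-1/2}\partial\mathbf H_2\|_{\rm F}^2$. Hence $\psi\,\partial\bar\partial\psi\ge|\partial\psi|^2$, and $\log\psi$ is subharmonic.

\end{document}
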